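# Exact deflation on low-dimensional manifolds: a small-cylinder approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density on a low-dimensional manifold can be recovered from the ambient density obtained by adding noise in the normal space. Horvat and Pfister proved that if the noisy point almost surely has a unique generator, the two densities differ on the manifold only by a known factor. Their proof uses a differentiable normal frame, the inverse function theorem, a change of variables and a block Gram determinant. We give a short proof that needs none of these. It computes the probability of one small cylinder, using a nearest point and the triangle inequality. The argument applies at every point of a $C^1$ manifold, to any data density, and without a factorized prior.

**Keywords:** density estimation, manifolds, normal noise, deflation, small-ball probability

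## 1 Introduction

Data on a $d$-dimensional manifold $\mathcal X\subset\mathbb R^D$, $d<D$, have no Lebesgue density, so a Normalizing Flow (NF) cannot model them directly. Horvat and Pfister (2023) therefore replace the data point $X$ by $\tilde X=X+\mathcal E$, where the noise $\mathcal E$ is normal to $\mathcal X$ at $X$. Their main theorem expresses the data density $p^*$ through the density $q_{\rm n}$ of $\tilde X$ and the noise density $q_{\rm n}(\cdot|x)$:
$$p^*(x)=q_{\rm n}(x)/q_{\rm n}(x|x),\qquad x\in\mathcal X .$$

The derivations known to us first compute $q_{\rm n}$ on a tube around $\mathcal X$, and then observe that the curvature terms vanish on $\mathcal X$. We work at the single point $x$, where these terms never arise. Near $x$, the vector $X-x$ is almost tangent and $\mathcal E$ is almost normal. Hence $\tilde X$ falls into a small cylinder around $x$ essentially when $X-x$ and $\mathcal E$ are both short. The probability of this event is a product, and so is the volume of the cylinder. Dividing one by the other gives the theorem. Appendix A.1 contains the complete proof.

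**Notations:** We put $k=D-d$. The Euclidean norm and the operator norm are written $|\cdot|$, the open ball is $B(x,r)$, and $\omega_m$ is the volume of the unit ball in $\mathbb R^m$. For $z\in\mathcal X$, the tangent space is $T_z$ and the affine normal space is $N_z=z+T_z^\perp$. The orthogonal projections onto $T_z$ and $T_z^\perp$ are $\Pi_z$ and $\Pi_z^\perp$.

## 2 Background and problem statement

Let $\mathcal X$ be an embedded $C^1$ manifold, not necessarily closed or compact. Thus each $x\in\mathcal X$ has an open neighborhood in $\mathcal X$ that is the image of an open subset of $\mathbb R^d$ under a $C^1$ embedding $f$. After an affine change of parameter, $f(0)=x$ and the derivative $J$ of $f$ at $0$ has orthonormal columns. Then $f(u)-x=Ju+o(|u|)$ and $|f(u)-x|\sim|u|$. Together with the continuity of the derivative, this gives
$$|\Pi_x^\perp(z-x)|=o(|z-x|)\quad\text{and}\quad \Pi_z\to\Pi_x\qquad\text{as }z\to x\text{ in }\mathcal X. \tag{1}$$
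The volume element of $f$ is continuous and equals $1$ at $0$, so $\mathcal X\cap B(x,r)$ has volume $(1+o(1))\,\omega_dr^d$ as $r\to0$.

**Point values of densities:** Let $X$ have density $p^*$ with respect to the volume on $\mathcal X$. Since $\mathcal X$ is a Lebesgue null set, any statement about $q_{\rm n}$ on $\mathcal X$ must specify the value of a density at a point. We use the usual meaning: probability divided by volume, over shrinking neighborhoods. For $x\in\mathcal X$, consider the norm
$$\|y\|_x=\max\big(|\Pi_xy|,\,|\Pi_x^\perp y|\big),\qquad\text{which satisfies }\ \|y\|_x\le|y|\le2\|y\|_x .$$
Its ball of radius $r$ is a cylinder of volume $\omega_dr^d\cdot\omega_kr^k$. The point values, in $[0,\infty]$, are
$$p^*(x)=\limsup_{r\to0}\frac{\mathbb P(|X-x|<r)}{\omega_dr^d},\qquad q_{\rm n}(x)=\limsup_{r\to0}\frac{\mathbb P(\|\tilde X-x\|_x<r)}{\omega_d\omega_kr^D}. \tag{2}$$

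**Problem 1.** *Relate the two values in (2), for every $x\in\mathcal X$, without computing $q_{\rm n}$ off the manifold.*

**Remark 2.**

(i) If either density has a version that is continuous at $x$, then (2) is a limit and returns the value of that version. This applies to the density represented by an NF. It also applies to the change-of-variables version of Horvat and Pfister wherever their latent densities are continuous.

(ii) Without any continuity, (2) still defines a version of $p^*$. This follows from Lebesgue's differentiation theorem, applied in a chart. That theorem says that for an integrable $g$ and almost every $y$, the averages of $g$ over Borel sets $S_r$ tend to $g(y)$ whenever $B(y,ar)\subset S_r\subset B(y,br)$ with fixed $a,b>0$ (Rudin, 1987, Theorem 7.10).

## 3 Methods

We first describe the noise, and then state the theorem.

### 3.1 The Inflation step

Given $X=z$, the point $\tilde X=X+\mathcal E$ is drawn from a density $q_{\rm n}(\cdot|z)$ with respect to $k$-dimensional Lebesgue measure on $N_z$. Write $Q=\{q_{\rm n}(\cdot|z)\}_{z\in\mathcal X}$. The only regularity we need is that, for each $x\in\mathcal X$,
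$$q_{\rm n}(y|z)\to q_{\rm n}(x|x)\in(0,\infty)\qquad\text{as }z\to x,\ y\to x,\ \text{with } z\in\mathcal X,\ y\in N_z. \tag{3}$$

**Example 1 (the noise of Horvat and Pfister).** Their factorized prior means that $\mathcal E=A_XV$. Here the columns of $A_z$ form an orthonormal basis of $T_z^\perp$, and $V$ is independent of $X$ with density $\pi_v$. Thus $q_{\rm n}(z+A_zv|z)=\pi_v(v)$. They take the noise density to be continuous with $x$ in its support. We read the latter as $\pi_v(0)>0$, which their division by $q_{\rm n}(x|x)$ requires. For $y=z+A_zv$ we have $|v|=|y-z|$, so (3) holds. Only continuity of $\pi_v$ at $0$ is used, so uniform noise on a ball is included.

### 3.2 The Deflation step

Noise from distant parts of the manifold may also arrive near $x$. The following condition excludes this.

**Definition 3** (Horvat and Pfister, 2023). A point $z\in\mathcal X$ is a *generator* of $y\in\mathbb R^D$ if $y\in N_z$ and $q_{\rm n}(y|z)>0$. The manifold is *$Q$-normally reachable* if for every $z\in\mathcal X$, conditionally on $X=z$, the point $\tilde X$ almost surely has only one generator.

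Defining generators through closed supports makes the condition stronger, so that reading is covered as well.

**Theorem 4.** *Let $\mathcal X$ be a $Q$-normally reachable $C^1$ manifold, and let $Q$ satisfy (3). Then every $x\in\mathcal X$ satisfies*
$$q_{\rm n}(x)=p^*(x)\,q_{\rm n}(x|x),\qquad\text{that is,}\qquad p^*(x)=\frac{q_{\rm n}(x)}{q_{\rm n}(x|x)}. \tag{4}$$

We prove this in Appendix A.1. By Example 1, it contains the main theorem of Horvat and Pfister, which is the case of a $C^2$ manifold and a factorized prior.

Their statement takes the existence of the density $q_{\rm n}$ for granted. Theorem 4 does not depend on this point. For completeness, we show that moving the center of the cylinder also yields a density near $x$ that attains the value (4) continuously.

**Proposition 5.** *In Theorem 4, let $\mathcal X$ be $C^2$. Fix $x\in\mathcal X$ and set*
$$\bar q(y)=\limsup_{r\to0}\frac{\mathbb P(\|\tilde X-y\|_x<r)}{\omega_d\omega_kr^D},$$
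*so that $\bar q(x)=q_{\rm n}(x)$. Then $\bar q$ is a Lebesgue density of $\tilde X$ on a neighborhood of $x$. Its restriction to $N_x$ is continuous at $x$. If $p^*$ is continuous at $x$, then so is $\bar q$.*

The proof is in Appendix A.2.

**Remark 6.** The proof of Theorem 4 uses reachability only for the upper bound. Condition (3) alone gives $q_{\rm n}(x)/q_{\rm n}(x|x)\ge p^*(x)$, so deflating the true inflated density never underestimates $p^*$.

## 4 Related work

We compare the proof with earlier derivations and credit its ingredients.

Horvat and Pfister (2023) introduced both reachability and the identity (4). They differentiate the map $(u,v)\mapsto f(u)+A_{f(u)}v$, which requires a $C^1$ normal frame. They then invert it locally, change variables, and factor its Gram determinant at $v=0$. In a separate remark they multiply the probabilities of infinitesimal tangent and normal elements. That remark is the closest precursor of Step 3 below. It yields a density with respect to a product measure, however, and the passage to Lebesgue measure is left to their determinant calculation. Our Step 2 makes this passage with the triangle inequality.

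Computing volumes in normal coordinates is classical (Weyl, 1939). Arnaudon et al. (2024) disintegrate the ambient volume in this way, and Berenfeld et al. (2022) use such coordinates to study the smoothness of densities under normal noise. Brofos et al. (2021) relate ambient and manifold densities through an auxiliary variable and a Gram determinant. One can also obtain (4) from the coarea formula, once the nearest-point projection is known to be differentiable and its derivative has been computed. All these routes rest on a Jacobian formula for a nonlinear map of the ambient space.

The normality of the segment to a nearest point is basic to the theory of reach (Federer, 1959). Horvat and Pfister use it to deduce reachability from positive reach, and Keegan and Ruthotto (2026) undo normal noise by nearest-point projection. We need only the existence of a nearest point.

Recovering $p^*$ from ambient neighborhoods with the normalization $r^d$ is standard in kernel estimation; see Berenfeld and Hoffmann (2019). Trapping a set between two balls of nearly equal radius is a textbook device in the differentiation of measures (Rudin, 1987, Chapter 7). Our contribution is the observation that these elementary tools suffice for (4).

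## 5 Results

Two examples illustrate the hypotheses. Neither is used in the proofs.

### 5.1 Reachability on $\mathbb S^1$

On the unit circle, let $\tilde X=(1+V)X$, with $V$ independent of $X$ and $p^*$ continuous. Polar coordinates give
$$q_{\rm n}(tx)=\frac{p^*(x)\,\pi_v(t-1)+p^*(-x)\,\pi_v(-t-1)}{t},\qquad x\in\mathbb S^1,\ t>0 .$$
If $V$ is uniform on $(-1,1)$, the second term vanishes and $t=1$ gives (4). If $V\sim\mathcal N(0,\sigma^2)$, reachability fails and deflation returns $p^*(x)+e^{-2/\sigma^2}p^*(-x)$. So the inequality in Remark 6 can be strict.

### 5.2 A surface that is not $C^2$

One experiment of Horvat and Pfister uses a hemisphere glued to half of a hyperboloid. This surface is $\{F=1\}$, where $F(z)=z_1^2+z_2^2-z_3|z_3|$. It is $C^1$, but its profile $\sqrt{1+z_3|z_3|}$ is not twice differentiable at $z_3=0$. It therefore falls outside their theorem.

The gradient of $F$ is $2$-Lipschitz and has length $2|z|\ge2$ on the surface. By Taylor's inequality, the unit normal $\nu$ satisfies $|\langle\nu(z),z'-z\rangle|\le\frac12|z'-z|^2$ for all points $z,z'$ of the surface. If $z+t\nu(z)=z'+t'\nu(z')$, then
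$$|z-z'|^2=\langle z-z',\,t'\nu(z')-t\nu(z)\rangle\le\tfrac12(|t|+|t'|)\,|z-z'|^2 .$$
For $|t|,|t'|<1$ this forces $z=z'$. The surface is thus reachable for uniform noise on $(-1,1)$, and Theorem 4 gives (4) everywhere, including the seam.

## 6 Discussion

Each hypothesis has one role in the proof. Reachability ensures that noisy points near $x$ come from data points near $x$. The $C^1$ structure separates the tangent displacement from the normal one. Continuity of the noise supplies the factor $q_{\rm n}(x|x)$. No second derivative is taken, which explains why curvature does not appear in (4). Off the manifold the exact density does depend on curvature, as the factor $1/t$ in Section 5.1 shows, and there a Jacobian calculation remains the natural tool.

## Appendix A

### A.1 Proof of Theorem 4

Translate so that $x=0$. Write $\Pi=\Pi_0$, $\|\cdot\|=\|\cdot\|_0$ and $c=q_{\rm n}(0|0)$.

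**Step 1: if $\tilde X$ is near $0$, so is $X$.** By local compactness and (3), there is $\rho>0$ such that $K=\{z\in\mathcal X:|z|\le2\rho\}$ is compact, and $q_{\rm n}(y|z)>0$ whenever $z\in K$, $y\in N_z$ and $|y|<\rho$.

Let $|y|<\rho$. Any point of $\mathcal X$ that is at least as close to $y$ as $0$ is has norm at most $2|y|$, and so lies in $K$. Hence $y$ has a nearest point $z\in\mathcal X$, and $|z|\le2|y|$. The first-order condition for this minimum is $y-z\perp T_z$, so $z$ is a generator of $y$. By reachability, almost surely the only generator of $\tilde X$ is $X$. Therefore, almost surely,
$$|\tilde X|<\rho\quad\Longrightarrow\quad|X|\le2|\tilde X|. \tag{5}$$

**Step 2: the triangle inequality.** Put $R=\max(|X|,|\mathcal E|)$ and $e=\Pi\mathcal E-\Pi^\perp X$. Then
$$\Pi\tilde X=X+e,\qquad\Pi^\perp\tilde X=\mathcal E-e,$$
so $\|\tilde X\|$ differs from $R$ by at most $|e|$.

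Fix $\eta\in(0,1)$. The noise is normal at $X$, so $\Pi\mathcal E=(\Pi-\Pi_X)\mathcal E$. By (1) there is thus a $\delta>0$ such that $|X|<\delta$ implies $|e|\le\eta R$, and hence
$$(1-\eta)R\le\|\tilde X\|\le(1+\eta)R .$$
Let $4r<\min(\rho,\delta)$. The event $R<r$ forces $|X|<\delta$. By (5), so does the event $\|\tilde X\|<r$, almost surely. Consequently,
$$\mathbb P\Big(R<\frac r{1+\eta}\Big)\le\mathbb P\big(\|\tilde X\|<r\big)\le\mathbb P\Big(R<\frac r{1-\eta}\Big). \tag{6}$$

**Step 3: multiplying probabilities.** By (3), $\mathbb P(|\mathcal E|<s\mid X=z)=(c+o(1))\,\omega_ks^k$ as $s\to0$, uniformly over $z\in\mathcal X$ with $|z|<s$. Hence
$$\mathbb P(R<s)=\mathbb P(|X|<s)\,(c+o(1))\,\omega_ks^k .$$
Insert this into (6), divide by $\omega_d\omega_kr^D$, and take upper limits as $r\to0$. By (2),
$$(1+\eta)^{-D}\,c\,p^*(0)\le q_{\rm n}(0)\le(1-\eta)^{-D}\,c\,p^*(0).$$
Letting $\eta\to0$ proves (4). ∎

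### A.2 Proof of Proposition 5

We keep the notation of A.1 and repeat Steps 2 and 3 around a point $y$ near $0$. In the chart of Section 2, the mean value inequality gives $f(u')-f(u)=J(u'-u)+o(|u'-u|)$ as $u,u'\to0$. Since $f$ is now $C^2$, the map $u\mapsto\Pi_{f(u)}$ is $C^1$. Thus, for some constant $L$, as $z,z'\to0$ in $\mathcal X$,
$$|\Pi^\perp(z'-z)|=o(|z'-z|),\qquad|\Pi_{z'}-\Pi_z|\le L|z'-z|. \tag{7}$$

Let $z\in\mathcal X$ and $y=z+w$ with $w\perp T_z$. Put $\mathcal E'=\mathcal E-\Pi_X^\perp w$, which is normal at $X$, and $R'=\max(|X-z|,|\mathcal E'|)$. Then
$$\tilde X-y=(X-z)+\mathcal E'-(\Pi_X-\Pi_z)w .$$
As in Step 2, for $X$ and $z$ near $0$, the norm $\|\tilde X-y\|$ differs from $R'$ by at most
$$|\Pi^\perp(X-z)|+|(\Pi-\Pi_X)\mathcal E'|+L|w|R'.$$
Given $\eta\in(0,1)$, use (7) to choose $\delta\le\rho$ such that this is at most $\eta R'$ whenever $|X|,|y|,|z|<\delta$. By (3), we may also assume that $|q_{\rm n}(y'|z')-c|\le\eta c$ whenever $y'\in N_{z'}$ and $|y'|,|z'|<\delta$.

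Let $|y|,|z|<\delta/4$, and let $r$ and $s$ be small. The event $R'<r$ forces $|X|<\delta$. By (5), so does the event $\|\tilde X-y\|<r$, almost surely. Hence (6) holds with $R'$ and $\tilde X-y$ in place of $R$ and $\tilde X$.

Given $X$ with $|X-z|<s$, the condition $|\mathcal E'|<s$ says that $\tilde X$ lies in a certain ball of radius $s$ in $N_X$. This ball is contained in $B(y,4s)\subset B(0,\delta)$. So $\mathbb P(R'<s)$ lies between the two numbers $(1\pm\eta)\,c\,\omega_ks^k\,\mathbb P(|X-z|<s)$. As in Step 3,
$$\frac{1-\eta}{(1+\eta)^D}\,c\,p^*(z)\le\bar q(y)\le\frac{1+\eta}{(1-\eta)^D}\,c\,p^*(z). \tag{8}$$
Taking $z=0$ proves continuity along $N_0$. Taking $z$ nearest to $y$, so that $|z|\le2|y|$, proves that $\bar q$ is continuous at $0$ if $p^*$ is.

It remains to show that $\bar q$ is a density. Fix $\eta=1/2$ and let $W=B(0,\delta/8)$. This set does not depend on the law of $X$. If $X$ has a bounded density, then (8), with $z$ nearest to $y$, shows that $\bar q$ is finite throughout $W$.

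A finite Borel measure $\mu$ that is singular to Lebesgue measure satisfies $\mu(B(y,r))/r^D\to\infty$ at $\mu$-almost every $y$ (Rudin, 1987, Theorem 7.15). Since $B(y,r)$ lies in the cylinder of radius $r$ around $y$, the singular part of the law of $\tilde X$ vanishes on $W$. Every probability density is a countable mixture of bounded ones, so the same holds for arbitrary $p^*$. Lebesgue's differentiation theorem, as stated in Remark 2, now identifies $\bar q$ as a density on $W$. ∎
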